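# Saddle-to-Saddle Dynamics and Polyhedral Implicit Bias of All Analytic Commuting Parametrizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under infinitesimal initialization, diagonal linear networks jump from saddle to saddle and minimize a modified $\ell_1$ norm. Zhao et al. (2026a) raise the question of extending this picture to commuting parametrizations, whose training is a mirror flow. We extend it to every real-analytic model whose training is a mirror flow, although mirror flows in general have neither property. The architecture determines a finite dictionary, and the initialization assigns a distance to each atom. Gradient flow follows a distance–speed algorithm on this dictionary, with an error bound valid at all times and uniform in the initialization. Its limit minimizes the corresponding $\ell_1$ norm up to an additive constant, while the distances diverge. No genericity of the data or of the initialization is needed.

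For general analytic models this holds for labels below a fixed threshold. Larger labels are covered, with a piecewise linear regularizer, when the weights stay bounded. For homogeneous networks of depth at least three there is no restriction, the dictionary is explicit, and the learned interpolant has a limit as the initialization vanishes. The mechanism is a convexity theorem for Structural Invariant Manifolds.

## 1. Introduction

An overparameterized model can fit its training data in many ways, and its generalization depends on which fit the optimizer selects. In regression, most exact descriptions of this selection come from one argument. Gradient flow on the weights is rewritten as a mirror flow on the predictor, and the mirror potential is the implicit regularizer (Gunasekar et al., 2018; Woodworth et al., 2020). Li et al. (2022) showed that the argument applies to *commuting parametrizations*, for which the gradient fields of the coordinates of the predictor commute.

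Much more is known for diagonal linear networks. Pesme and Flammarion (2023) proved that, as the initialization vanishes, the two-layer network visits a finite sequence of saddles and ends at an interpolant of minimal $\ell_1$ norm. Zhao et al. (2026a) treated deep diagonal networks and a class of analytic two-layer neurons. In their description, each neuron must cover a *distance* set by the initialization, at a *speed* set by the residual. The distances become the weights of a modified $\ell_1$ norm.

These proofs use a decomposition of the model into independent neurons, which a commuting parametrization need not have. There were also reasons to expect different behavior in general. Every mirror flow arises from a commuting parametrization on some submanifold (Li et al., 2022). Moreover, the mirror flow of the von Neumann entropy drifts continuously between its jumps (Berthier and Pillaud-Vivien, 2026).

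We show that no such freedom remains when the model is analytic on its parameter space. Under infinitesimal initialization, the model behaves like a diagonal network over a finite dictionary.

### 1.1 Contributions

**Training Trajectory:** Every analytic model trained by a mirror flow follows Algorithm 1 (Theorem 4.4, and Corollary 6.4 for large labels). A transition predicted at time $T$ takes place in a window of width $O(\sqrt T)$, uniformly in the initialization. Degenerate Hessians, ties and mixtures of time scales are allowed.

**Implicit Bias:** The learned predictor minimizes a modified $\ell_1$ norm up to a bounded error. For homogeneous networks of depth $L\ge3$, we identify the atoms and the distances, obtain the rate $s^{L-2}$ at initialization scale $s$, and determine how ties are broken (Theorem 4.5).

**Mechanism:** The mirror potential is determined, up to a bounded error, by its values at finitely many fixed predictors (Theorem 6.3). The same geometry shows that no analytic model of any size implements the von Neumann mirror flow (Corollary 7.1).

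## 2. Related Works

**Diagonal Linear Network:** The $\ell_1$ bias goes back to Gunasekar et al. (2017) and Woodworth et al. (2020). The trajectory was described by Berthier (2023), Pesme and Flammarion (2023) and Zhao et al. (2026a). Rates and tie-breaking rules for diagonal networks with identical initial weights are due to Wind et al. (2023) and Matt and Stöger (2025). Algorithm 1 itself is not new: it is the adaptive inverse scale space method (Burger et al., 2013; Moeller and Burger, 2013).

**Mirror Flow:** Amid and Warmuth (2020) asked which mirror flows are reparametrized gradient flows. Li et al. (2022) construct the potential of a commuting parametrization under a domain assumption that forces the dual domain to be a box. We do not need that assumption. Berthier and Pillaud-Vivien (2026) fix a potential and move the initialization toward the boundary of its domain. Their limit is governed by that domain, which they take as given. We determine which limits an analytic model can produce.

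**Convexity Theorems:** Theorem 6.3 is analogous to the theorem of Atiyah (1982) and Guillemin and Sternberg (1982) that the moment image of a torus action is a polytope. Their setting is compact and has nondegenerate critical sets. Here flows may blow up in finite time, and critical points may be arbitrarily degenerate.

## 3. Preliminary

**Model and Training:** Let $k:\mathbb R^M\to\mathbb R^n$ be real analytic, and let $F(\theta)(x)=\langle k(\theta),x\rangle$. We call $k(\theta)$ the predictor. For $X\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, let $\theta(\tau)$ be the gradient flow of
$$\mathcal L(\theta)=\tfrac12|Xk(\theta)-y|^2,\qquad \theta(0)=\theta_0 .$$
It exists for all $\tau\ge0$, since $\int|\dot\theta|^2\le\mathcal L(\theta_0)$. Infinitesimal initialization means $\theta_0\to0$. A *homogeneous network of depth $L$* is a map $k$ whose coordinates are homogeneous polynomials of degree $L$.

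**Notation:** We write $J=Dk$, $K=JJ^\top$, $V_i=\nabla k_i$ and $V_\nu=\sum_i\nu_iV_i$. Vector fields act on functions by differentiation, so $V_ik_j=K_{ij}$. We set $k_0=k(\theta_0)$.

**Structural Invariant Manifold (SIM):** The orbit $O(\theta_0)$ consists of the points reachable from $\theta_0$ by concatenating flows of the fields $V_\nu$. It is the smallest SIM through $\theta_0$ (Zhao et al., 2026b). It contains every solution of $\dot\theta=V_{u(\tau)}(\theta)$ that starts at $\theta_0$, and hence every training trajectory.

**Dual Domain:** Let $U(\theta_0)$ be the set of $\nu\in\mathbb R^n$ for which the flow of $V_\nu$ from $\theta_0$ exists on $[0,1]$. We denote its endpoint by $\Theta(\nu)$.

## 4. Main Results

**Definition 4.1 (Mirror Point).** A point $\theta_0$ is a *mirror point* if, for every $p$, the number $V_{i_1}\cdots V_{i_p}k_j(\theta_0)$ is symmetric in $i_1,\dots,i_p,j$.

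Every point of a commuting parametrization is a mirror point, because $V_iV_j=V_jV_i$ and $V_ik_j=V_jk_i$. More generally, suppose training is a mirror flow, meaning that $K=(\nabla^2R)^{-1}\circ k$ on $O(\theta_0)$ for a smooth convex $R$. Then $V_i$ acts as $\partial_i$ on functions of $\nu=\nabla R(k)$, and $k=\nabla R^*(\nu)$. So $\theta_0$ is a mirror point. Theorem 6.1 gives the converse.

**Definition 4.2 (Modified $\ell_1$ Norm).** A *dictionary* is a finite set $\mathcal D\subset\mathbb R^n\setminus\{0\}$ of atoms. Given distances $t_a\in(0,\infty]$, set
$$\|\kappa\|_t=\min\Big\{\sum_a t_ac_a:\ c_a\ge0,\ \sum_a c_aa=\kappa\Big\}.$$
Atoms at infinite distance are omitted, here and below, and $\min\emptyset=\infty$.

For $\mathcal D=\{\pm e_i\}$, this is the regularizer $\sum_i(t_i^+\kappa_i^++t_i^-\kappa_i^-)$ of Zhao et al. (2026a).

**Summary of Main Results:** Proposition 4.3 shows that Algorithm 1 minimizes $\|\cdot\|_t$. Theorem 4.4 shows that gradient flow from a small mirror point follows the algorithm. Theorem 4.5 makes everything explicit for deep homogeneous networks.

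### 4.1 The Algorithm

**Algorithm 1.** The input is $(X,y,\mathcal D,t)$. Start with $\mu=0\in\mathbb R^m$ and $T_0=0$. For $p=0,1,\dots$:

1. Let $I=\{a:\langle Xa,\mu\rangle=t_a\}$.
2. Let $k^{(p)}$ minimize $|X\kappa-y|$ over the cone generated by $I$. Choose it as a positive combination of atoms whose images $Xa$ are linearly independent.
3. Set $r^{(p)}=y-Xk^{(p)}$, and compute the speeds $u_a=\langle Xa,r^{(p)}\rangle$.
4. If no speed is positive, set $T_{p+1}=\infty$ and stop.
5. Otherwise let $\delta=\min_{u_a>0}\,(t_a-\langle Xa,\mu\rangle)/u_a$. Set $\mu\leftarrow\mu+\delta r^{(p)}$ and $T_{p+1}=T_p+\delta$.

The choice in step 2 is possible by Carathéodory's theorem. Let $\mu(\tau)$ be the path from $0$ with velocity $r^{(p)}$ on $[T_p,T_{p+1}]$.

**Proposition 4.3 (Well-Posedness).** *Algorithm 1 terminates, and $|k^{(p)}|\le C|y|$ with $C$ depending only on $X$ and $\mathcal D$. For $\tau\in[T_p,T_{p+1}]$, the point $k^{(p)}$ maximizes $\langle X\kappa,\mu(\tau)\rangle-\|\kappa\|_t$. If some interpolant has finite norm, the last iterate minimizes $\|\kappa\|_t$ subject to $X\kappa=y$.*

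*Proof.* See Appendix A.3. ∎

### 4.2 Dynamics and Implicit Bias

We say that gradient flow *follows Algorithm 1 with constant $C$* if the following two statements hold.

**(D)** For every $p$ and every $\tau\in(T_p,T_{p+1})$,
$$\big|Xk(\theta(\tau))-Xk^{(p)}\big|^2\le\frac{C\,(1+\sqrt\tau)}{\min\{\tau-T_p,\ T_{p+1}-\tau\}} .$$

**(B)** If some interpolant has finite norm, then $k(\theta(\tau))$ converges to an interpolant $k_\infty$, and
$$\|k_\infty\|_t\le\min_{X\kappa=y}\|\kappa\|_t+C .$$

**Theorem 4.4 (Analytic Models).** *Let $k$ be analytic, with $k(0)=0$ and $J(0)=0$. There are a dictionary $\mathcal D$ and a constant $c>0$, depending only on $k$, with the following property. Every sufficiently small mirror point $\theta_0\ne0$ determines data-independent distances*
$$t_a(\theta_0)\ge c\log(1/|\theta_0|),\qquad a\in\mathcal D .$$
*For every $X$ there are $\varepsilon,C>0$ such that, whenever $|y|\le\varepsilon$ and $|\theta_0|\le\varepsilon$, gradient flow from $\theta_0$ follows Algorithm 1 with constant $C$.*

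*Proof.* See Appendix A.4. ∎

The constants do not depend on $\theta_0$. For fixed $y\neq0$, the learned predictor is therefore optimal up to a factor $1+O(1/\log(1/|\theta_0|))$. The error in (B) is negligible compared with every distance, even when the distances have different orders.

**Theorem 4.5 (Deep Homogeneous Networks).** *Let $k$ be a homogeneous network of depth $L\ge3$. Then the set*
$$\mathcal D=\big\{k(\theta)/|k(\theta)|:\ k(\theta)\ne0,\ \operatorname{rank}J(\theta)=1\big\}$$
*is finite. For a mirror point $\theta_0\neq 0$, define $t_a(\theta_0)=\sup\{\langle a,\nu\rangle:\nu\in U(\theta_0)\}$.*

1. *The dual domain is the polyhedron*
$$U(\theta_0)=\{\nu:\ \langle a,\nu\rangle<t_a(\theta_0)\ \text{ for all }a\in\mathcal D\}.$$
*The set $k(O(\theta_0))$ is the relative interior of the cone generated by the atoms at finite distance.*
2. *For every $(X,y)$ there is $C$ such that gradient flow from any mirror point with $0<|\theta_0|\le1$ follows Algorithm 1 with constant $C$.*
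3. *Fix a mirror point $\theta^*\neq 0$, and let $t=t(\theta^*)$. Then $t(s\theta^*)=s^{2-L}t$. If some interpolant has finite norm, then*
$$\|k_\infty(s\theta^*)\|_t\le\min_{X\kappa=y}\|\kappa\|_t+O(s^{L-2}),$$
*and $\lim_{s\to0}k_\infty(s\theta^*)$ exists. Among the minimizers, it is the unique maximizer of the data-independent function $G_0$ defined in (7).*

*Proof.* See Appendix A.5. ∎

**Remark 4.6.** Run the algorithm with the distances $t(\theta^*)$, and fix $\tau\in(T_p,T_{p+1})$. By (D), the output of the flow from $s\theta^*$ at time $\tau s^{2-L}$ is $Xk^{(p)}+O(s^{(L-2)/4})$. The weights stay bounded (Appendix A.5), and so does $\int|\nabla\mathcal L|^2$. Hence each $Xk^{(p)}$ is the output of a critical point of $\mathcal L$.

## 5. Intuition of the Dynamics

This section is informal and concerns a homogeneous network of depth $L\ge3$.

### 5.1 Distances without Neurons

On the SIM of a mirror point, the predictor depends only on the accumulated correlation $\nu=\int X^\top(y-Xk)\,d\tau$. Start from $s\theta^*$. The weights remain of order $s$ until $s^{L-2}\nu$ reaches the boundary of $U(\theta^*)$, where the rescaled flow blows up. So the boundary of $U(\theta^*)$ records all the distances. For a diagonal network, $U$ is a box whose faces correspond to signed neurons. In general, we need to know the shape of $U$.

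### 5.2 Why the Boundary Is Flat

The function $\psi=|\Theta|^2/(2L)$ is convex, with gradient $k$ and Hessian $K$. Its level sets approach $\partial U$. Their curvature in a unit tangent direction $w$ is
$$\frac{|J(\Theta)^\top w|^2}{|k(\Theta)|}=|\Theta|^{L-2}\,\frac{|J(\hat\Theta)^\top w|^2}{|k(\hat\Theta)|},\qquad \hat\Theta=\frac{\Theta}{|\Theta|}.$$
The factor $|\Theta|^{L-2}$ diverges, but a convex surface has moderate curvature at most of its points. So the normalized Jacobian must collapse to rank one.

Where the Jacobian has rank one, the predictor cannot change direction. A polynomial map has only finitely many such directions. Thus $\partial U$ has finitely many normals, and its facets take over the role of the neurons.

## 6. Mechanism Behind the Dynamics

### 6.1 The SIM of a Mirror Point

**Theorem 6.1 (Global Mirror Structure).** *Let $\theta_0$ be a mirror point, and put $U=U(\theta_0)$ and $W=\operatorname{range}J(\theta_0)$.*

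1. *The set $U$ is open and convex. There is an analytic convex function $\psi$ on $U$ with $\psi(0)=0$ and $\nabla\psi=k\circ\Theta$, and $|\nabla\psi|\to\infty$ at $\partial U$.*
2. *Let $\nu(\tau)$ be a piecewise analytic path from $0$. Its lift, the solution of $\dot\theta=V_{\dot\nu}(\theta)$ from $\theta_0$, exists exactly as long as $\nu$ stays in $U$. It consists of mirror points and satisfies $k(\theta)=\nabla\psi(\nu)$ and $K(\theta)=\nabla^2\psi(\nu)$.*
3. *The Jacobian has range $W$ throughout $O(\theta_0)$. Let $R(\kappa)=\sup_{\nu\in U}\{\langle\kappa,\nu\rangle-\psi(\nu)\}$. Then $D=k(O(\theta_0))$ is the relative interior of $\operatorname{dom}R$, and it is open in $k_0+W$. On $D$, the Hessian of $R$ along $W$ is the inverse of $K|_W$. The gradient of $R$ diverges at the relative boundary of $D$.*

*Proof.* See Appendix A.1. ∎

In particular $R\ge0$, and $K$ depends only on the predictor along the SIM. We call $\theta\in O(\theta_0)$ a *representative* of $k(\theta)$.

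### 6.2 Finitely Many Flats

For a mirror point $\theta$, let $E(\theta)=k(\theta)+\operatorname{range}J(\theta)$. This is the flat, or affine subspace, in which its predictors move.

**Lemma 6.2.** *As $\theta$ ranges over the mirror points of a compact set, $E(\theta)$ takes finitely many values.*

*Proof.* Take a closed ball whose interior contains the compact set, and let $S_r$ be its subset where $\operatorname{rank}J\le r$. The image $k(S_r)$ is a compact subanalytic set of dimension at most $r$. It is therefore a finite union of connected analytic manifolds of dimension at most $r$ (Bierstone and Milman, 1988).

Suppose $\operatorname{rank}J(\theta)=r$. By Theorem 6.1, $k(S_r)$ contains an open piece of $E(\theta)$. One of the manifolds then meets $E(\theta)$ in a set of positive $r$-dimensional measure. By analyticity that manifold lies in $E(\theta)$, and so $E(\theta)$ is its affine hull. ∎

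**Theorem 6.3 (The Potential Is Almost Piecewise Linear).** *Let $\mathcal K\subset\mathbb R^M$ be compact, and let $B=[-b,b]^n$. There are a finite set $\mathcal V\subset B$ containing $0$ and a constant $C$ with the following property.*

*Let $\theta_0$ be a mirror point with $k_0\in\operatorname{int}B$, such that every predictor in $D\cap2B$ has a representative in $\mathcal K$. Define*
$$P(\kappa)=\min\Big\{\sum_{v\in\mathcal V}c_vR(v):\ c_v\ge0,\ \sum_vc_v=1,\ \sum_vc_vv=\kappa\Big\},$$
*omitting the $v$ with $R(v)=\infty$. Then $R\le P\le R+C$ on $B$.*

*Proof.* See Appendix A.2. ∎

The hypothesis on representatives is automatic near the origin (Lemma A.3). This is why Theorem 4.4 does not need it.

### 6.3 Implications for Large Labels and Nonlinear Models

Algorithm 1 has a version for $P$. Let $I$ be the set of maximizers of $\langle Xv,\mu\rangle-R(v)$ over $\mathcal V$, and let $k^{(p)}$ minimize the loss over the convex hull of $I$. Move $\mu$ along $r^{(p)}$ until some $v$ with $\langle X(v-k^{(p)}),r^{(p)}\rangle>0$ enters $I$.

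**Corollary 6.4.** *In the setting of Theorem 6.3, suppose that $k(\theta(\tau))$ stays in $B$. Then (D) and (B) hold for this version of the algorithm, with $P$ in place of $\|\cdot\|_t$. The constant depends only on $k,\mathcal K,B,X,y$.*

*Proof.* See Appendix A.3. ∎

**Remark 6.5.** Linearity in $x$ is no restriction for commuting models. Let $F(\theta)(x)$ be analytic, with $F(0)=0$, and suppose that all the fields $\nabla F(\cdot)(x)$ commute. Choose $\theta_1$ where they span a space of maximal dimension $r$, and choose inputs $x_1,\dots,x_r$ that give a basis. Put $k_i=F(\cdot)(x_i)$.

For any $x$, the map $(k,F(\cdot)(x))$ has constant rank $r$ near $\theta_1$. By Theorem 6.1, its local image is an open piece of a flat. Thus $F(\cdot)(x)$ is an affine function of $k$ near $\theta_1$, and hence everywhere. So $F(\theta)(x)=\langle k(\theta),\varphi(x)\rangle$ for a fixed feature map $\varphi$.

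## 7. Examples

**Sums of Subnetworks:** The model $k(\theta)=\sum_ja_jf_j(\theta_j)$, with disjoint parameter blocks $\theta_j$, commutes for any vectors $a_j$ and any analytic scalar functions $f_j$. For the deep diagonal network, Theorem 4.5 gives $\mathcal D=\{\pm e_i\}$ and $U=\prod_i(-t_i^-,t_i^+)$. These are the distances of Zhao et al. (2026a), and their assumptions excluding ties are no longer needed.

**A Network That Is Not Diagonal:** Identify $\mathbb R^2$ with $\mathbb C$. For $L=N+1\ge4$, let
$$k(z)=(L-2)z^L+Lz\bar z^{L-1}.$$
Then $V_\nu=L(\nu Y+\bar\nu\bar Y)$, where $Yz=z^N+(N-1)\bar z^N$ and $Y\bar z=N\bar zz^{N-1}$. Both $Y\bar Yz$ and $\bar YYz$ equal
$$N\big[(N-1)\bar z^{2N-1}+(N^2-N+1)z^N\bar z^{N-1}\big],$$
so the model commutes. Its Jacobian is singular exactly on the $N\ge3$ lines $z^N\in\mathbb R$. It is therefore not a sum of subnetworks in any orthonormal coordinates. Its dictionary is $\{e^{i\pi jL/N}:j\in\mathbb Z\}$.

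**Deep Matrix Factorization:** For a product of $L\ge3$ matrices of size $d\times d$, the Jacobian has rank at least $d$ wherever the product is nonzero. If $d\ge2$, then $\mathcal D$ is empty. By Theorem 4.5(1), no initialization with a nonzero product is a mirror point.

**Corollary 7.1.** *Let $H(A)=\operatorname{tr}(A\log A-A)$ on positive definite $d\times d$ matrices, with $d\ge2$. No analytic map from any $\mathbb R^M$ to the symmetric matrices satisfies $K=(\nabla^2H)^{-1}\circ k$ on an orbit.*

*Proof.* Suppose that one does, on $O(\theta_0)$. Let $A$ be singular and positive semidefinite, with $|A|\le1$. Put $\kappa(\tau)=(1-\tau)k_0+\tau A$, and lift the path $\nabla H(\kappa(\tau))-\nabla H(k_0)$. The lift has predictor $\kappa(\tau)$, and its squared speed is
$$\nabla^2H(\kappa)[\dot\kappa,\dot\kappa]\le|\dot\kappa|^2/\lambda_{\min}(\kappa)\le C/(1-\tau).$$
So it converges, inside a ball independent of $A$, to a point $\theta$ with $k(\theta)=A$.

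Mirror points form a closed set, so $\theta$ is one. The matrix $K(\theta)$ is singular, since $\nabla^2H(\kappa)$ has the eigenvalue $1/\lambda_{\min}(\kappa)$. By Lemma 6.2, all such $A$ lie in finitely many hyperplanes. This is false for $d\ge2$. ∎

## 8. Limitations and Discussion

### 8.1 Limitations

**Non-Homogeneous Models:** Theorem 4.4 needs small labels, and Corollary 6.4 needs bounded weights. In both, the regularizer depends on $\theta_0$. We do not prove that the ratios of the distances converge as $\theta_0\to0$ along a ray.

**Gradient Flow:** We treat continuous time and the square loss. Our convergence statements concern outputs and predictors, and we make no claim about limits of individual weights.

### 8.2 Discussion

**The Mirror Hypothesis:** It cannot be dropped. Fully connected linear networks follow a mirror flow only after a change of time, and their bias under infinitesimal initialization is Euclidean (Azulay et al., 2021).

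**The Embedding Theorem:** Corollary 7.1 is consistent with the converse theorem of Li et al. (2022), whose parametrization lives on a submanifold that need not be closed. The obstruction appears at the limit points of that submanifold, and infinitesimal initialization drives training toward such points.

## 9. Conclusion

Saddle-to-saddle dynamics and the modified $\ell_1$ bias do not depend on a diagonal architecture. They follow from analyticity and the mirror structure. The SIMs of mirror points map into a locally finite family of flats, and these flats supply the dictionary on which the distance–speed algorithm runs.

## Appendix A. Proof of Theorems

We use three standard facts.

**(F1)** Let $\psi$ be strictly convex and differentiable on an open convex set, with $|\nabla\psi|\to\infty$ at its boundary. Then $\nabla\psi$ is a bijection onto $\operatorname{int}\operatorname{dom}\psi^*$. Its inverse is $\nabla\psi^*$, which diverges at the boundary of that set (Rockafellar, 1970, Theorem 26.5).

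**(F2)** A closed convex function is continuous on every polyhedron contained in its domain (Rockafellar, 1970, Theorems 10.2 and 20.5).

**(F3)** If $f\ge0$ is analytic and $\mathcal K$ is compact, there are $\varepsilon,C>0$ and $\gamma\in(0,1]$ such that $f^{1-\gamma/2}\le C|\nabla f|$ on $\mathcal K\cap\{f\le\varepsilon\}$ (Łojasiewicz, 1965).

### A.1 Proof of Theorem 6.1

**The potential.** The set $U$ is open and star-shaped, and $h=k\circ\Theta$ is analytic on it. For a word $I=(i_1,\dots,i_p)$, let $f_I=V_{i_1}\cdots V_{i_p}k$. Near $0$ we have the Lie series
$$f_I(\Theta(\nu))=\sum_q\frac{1}{q!}V_\nu^qf_I(\theta_0).$$
For the empty word, this and the symmetry in Definition 4.1 give $\partial^Ih(0)=f_I(\theta_0)$ for all $I$. Substituting back gives
$$f_I(\Theta(\nu))=\partial^Ih(\nu)\tag{1}$$
near $0$, and hence on $U$. In particular $Dh=K\circ\Theta$ is symmetric and positive semidefinite. So $h=\nabla\psi$ for a function $\psi$ with $\psi(0)=0$.

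**Lifts.** Say that $\theta$ *lies over* $\nu\in U$ if $f_I(\theta)=\partial^Ih(\nu)$ for all $I$. Such a $\theta$ is a mirror point.

Lift an analytic path in $U$, starting over its initial point. The differences $e_I=f_I(\theta)-\partial^Ih(\nu)$ are analytic in time and satisfy $\dot e_I=\sum_i\dot\nu_ie_{iI}$. All their derivatives vanish initially, so the lift stays over the path. Consequently
$$|\dot\theta|^2=\dot\nu^\top\nabla^2\psi(\nu)\,\dot\nu ,\tag{2}$$
and lifts of compact paths in $U$ cannot blow up. For a segment from $\nu_1$ to $\nu_2$ traversed in unit time,
$$\text{length}^2\le\int_0^1|\dot\theta|^2=\langle\nu_2-\nu_1,\ h(\nu_2)-h(\nu_1)\rangle .\tag{3}$$

**Convexity.** Let $\nu_1,\nu_2\in U$, and let $\Sigma$ be the triangle with vertices $0,\nu_1,\nu_2$. Put $\beta_0=\sup\{\beta\le1:\beta\Sigma\subset U\}$.

For $\beta<\beta_0$, lift the segment $[\beta\nu_1,\beta\nu_2]$ from $\Theta(\beta\nu_1)$. Its endpoints lie in the compact set $[0,\nu_1]\cup[0,\nu_2]\subset U$. By (3), these lifts are uniformly bounded. So $h$ is bounded on $\bigcup_{\beta<\beta_0}\beta\Sigma$.

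Applying (3) to radial segments shows that $\Theta$ is bounded there as well. Hence $\beta_0\Sigma\subset U$. Since $U$ is open, $\beta_0=1$.

**The boundary.** Let $\nu_*\in\partial U$. The flow of $V_{\nu_*}$ blows up at time $1$, so (3) gives $\langle\nu_*,h(\beta\nu_*)\rangle\to\infty$ as $\beta\uparrow1$. Suppose that $\nu_j\to\nu_*$ and $h(\nu_j)\to q$. Monotonicity of $h$ then gives $\langle q-h(\beta\nu_*),\nu_*\rangle\ge0$ for all $\beta<1$, a contradiction.

So $|h|\to\infty$ at $\partial U$, and a path cannot leave $U$ while its lift exists. This proves parts 1 and 2. It also shows that every point of $O(\theta_0)$ lies over some $\nu\in U$.

**Constant range.** If $\nabla^2\psi(\nu)w=0$, then $V_w(\Theta(\nu))=0$. By (1), $\partial_w\partial^Ih(\nu)=0$ for all $I$, so $\partial_wh\equiv0$. Thus $\nabla^2\psi$ has kernel $W^\perp$ everywhere.

For $w\in W^\perp$, the field $V_w$ vanishes on the orbit. So $U$ and $\psi-\langle k_0,\cdot\rangle$ are invariant under translation by $W^\perp$. Applying (F1) on $W$ gives part 3. ∎

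### A.2 Proof of Theorem 6.3

For $\kappa=\nabla\psi(\nu)$, define the Bregman divergence $\mathcal B(v,\kappa)=R(v)+\psi(\nu)-\langle v,\nu\rangle$. When it is finite, it equals $R(v)-R(\kappa)-\langle\nabla R(\kappa),v-\kappa\rangle$.

**Lemma A.1.** *Given a compact set $\mathcal K$ and $v\in\mathbb R^n$, there are $\varepsilon,\gamma,C>0$ with the following property. On the orbit of any mirror point, run the gradient flow of $f=\frac12|k-v|^2$ from a representative of $\kappa$, where $|\kappa-v|\le\varepsilon$.*

*As long as its predictors have representatives in $\mathcal K$, its length is at most $C|\kappa-v|^\gamma$. If they do for all time, then $k\to v$ and $\mathcal B(v,\kappa)\le C$.*

*Proof.* Put $e=|k-v|$, so that $e\dot e=-|\nabla f|^2$. The quantity $|\nabla f|^2=(k-v)^\top K(k-v)$ is the same at all representatives. So (F3) gives $e^{2-\gamma}\le C|\nabla f|$. Therefore
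$$\int|\nabla f|\,d\tau=\int\frac{e\,|de|}{|\nabla f|}\le C'e(0)^\gamma,\qquad \int e^2\,d\tau=\int\frac{e^3\,|de|}{|\nabla f|^2}\le C'e(0)^{2\gamma}.$$

The dual path solves $\dot\nu=v-\nabla\psi(\nu)$. This is the gradient flow of the convex function $g=\psi-\langle v,\cdot\rangle$, and $\dot g=-e^2$. Convexity gives $g(\nu(\tau))\le g(\nu')+|\nu(0)-\nu'|^2/(2\tau)$ for every $\nu'\in U$. So $g(\nu(\tau))\to\inf g=-R(v)$, and $\mathcal B(v,\kappa)=\int_0^\infty e^2\,d\tau$. ∎

*Proof of the theorem.* Let $\mathcal E$ be the finite family of flats given by Lemma 6.2 for $\mathcal K$. Choose a finite hyperplane arrangement such that every proper flat in $\mathcal E$ is an intersection of its hyperplanes. Include the coordinate hyperplanes and those bounding $B$. The arrangement cuts $B$ into relatively open polytopes, which we call cells. Let $\mathcal V$ be the set of their vertices.

For each cell $Q$, fix a point $q\in Q$. For each vertex $v$ of $Q$, fix $q_v\in Q$ so close to $v$ that Lemma A.1 applies and the ball of radius $|q_v-v|$ about $v$ lies in $2B$. None of these choices depends on $\theta_0$.

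Now take $\theta_0$ as in the theorem. The flat $E=k_0+W$ belongs to $\mathcal E$. Let $r$ be its dimension, and let $Q\subset E$ be an $r$-dimensional cell that meets $D$.

**Inside the cell.** Let $Q'\subset Q$ be compact and convex. Consider the compact set of mirror points $\theta\in\mathcal K$ with $k(\theta)\in Q'$ and $\operatorname{range}J(\theta)\subset W$. On this set $J$ has rank $r$, because the flats of $\mathcal E$ of smaller dimension miss $Q$. So $K|_W$ is bounded below on it.

It follows that $\nabla^2R\le C(Q')$ on $D\cap Q'$, uniformly in $\theta_0$. Since $\nabla R$ diverges at the relative boundary of $D$, we also get $Q\subset D$.

**At the vertices.** Let $\ell$ be the tangent affine function of $R$ at $q$. For a vertex $v$ of $Q$,
$$R(v)-\ell(v)=\mathcal B(v,q_v)+\mathcal B(q_v,q)+\langle\nabla R(q_v)-\nabla R(q),\ v-q_v\rangle .$$
The flow of Lemma A.1 from $q_v$ keeps its predictors in $2B$, so that lemma bounds the first term. The Hessian bound on $[q,q_v]$ controls the other two. There are finitely many cells and vertices, so $R(v)\le\ell(v)+C$ with a single constant $C$.

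**Conclusion.** Write any $\kappa\in\overline Q$ as a convex combination $\sum c_vv$ of the vertices of $Q$. Then
$$P(\kappa)\le\sum c_vR(v)\le\ell(\kappa)+C\le R(\kappa)+C .$$
Every $\kappa\in B\cap\operatorname{dom}R$ lies in the closure of such a cell. Indeed, the segment $[k_0,\kappa)$ lies in $D\cap\operatorname{int}B$, which is open in $E$, and the $r$-dimensional cells are dense in that set. Finally, $R\le P$ by convexity. ∎

### A.3 Proofs of Proposition 4.3 and Corollary 6.4

*Proof of Proposition 4.3.* Optimality in step 2 gives $u_a\le0$ on $I$, with equality for the atoms used by $k^{(p)}$. Hence $\delta>0$, and those atoms remain in $I$. The step adds an atom with $u_a>0$, so the loss strictly decreases. No set $I$ can recur, and the algorithm terminates. The bound on $k^{(p)}$ follows from $|Xk^{(p)}|\le|y|$ and linear independence.

At all times $\langle Xa,\mu\rangle\le t_a$ for every atom, so $\langle X\kappa,\mu\rangle\le\|\kappa\|_t$ for every $\kappa$. On $[T_p,T_{p+1}]$, equality holds at $k^{(p)}$. In particular, $k^{(p)}$ has minimal norm among the predictors with the same output. At termination, $Xk^{(p)}$ is the projection of $y$ onto the cone generated by all the $Xa$. This gives the last claim. ∎

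The same argument applies to the version in Section 6.3, with speeds $\langle X(v-k^{(p)}),r^{(p)}\rangle$. That version terminates, and $k^{(p)}$ maximizes $\langle X\kappa,\mu\rangle-P(\kappa)$ on $[T_p,T_{p+1}]$. In the next lemma, $P$ stands for either regularizer. The proof starts from an approximate form of the monotonicity argument of Brézis (1973).

**Lemma A.2 (Comparison).** *Suppose that $P\le R+C_0$ at every $k(\theta(\tau))$, and that $R\le P+C_0$ at every $k^{(p)}$. Suppose that all residuals of the flow and of the algorithm have norm at most $\rho$. Then (D) holds with a constant depending only on $C_0$ and $\rho$.*

*If also $k(\theta(\tau))$ stays in a cube $B$, and $K$ is bounded over $D\cap B$, then (B) holds with constant $2C_0$.*

*Proof.* Put $r=y-Xk(\theta)$ and $\lambda(\tau)=\int_0^\tau r$. Gradient flow is the lift of $X^\top\lambda$, so $k(\theta)=\nabla\psi(X^\top\lambda)$. Define
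$$g(\tau)=\max_\kappa\{\langle X\kappa-y,\lambda(\tau)\rangle-R(\kappa)\},\qquad \tilde g(\sigma)=\max_\kappa\{\langle X\kappa-y,\mu(\sigma)\rangle-P(\kappa)\}.$$
The first maximum is attained at $k(\theta(\tau))$, and $\dot g=-|r|^2$. For $\sigma\in[T_p,T_{p+1}]$, the second is attained at $k^{(p)}$, and $\dot{\tilde g}=-|r^{(p)}|^2$. Testing each maximum at the other maximizer gives
$$\tilde g(\sigma)\ge g(\tau)+\langle r(\tau),\lambda(\tau)-\mu(\sigma)\rangle-C_0,$$
$$g(\tau)\ge\tilde g(\sigma)-\langle r^{(p)},\lambda(\tau)-\mu(\sigma)\rangle-C_0 .$$
Adding them, we obtain
$$\langle r(\tau)-r^{(p)},\ \lambda(\tau)-\mu(\sigma)\rangle\le2C_0 .\tag{4}$$
With $\sigma=\tau$, integration gives $|\lambda(\tau)-\mu(\tau)|\le2\sqrt{C_0\tau}$. The two inequalities above then show that $|g-\tilde g|\le\eta$ on $[0,\tau]$, where $\eta=C_0+2\rho\sqrt{C_0\tau}$.

Fix $\tau\in(T_p,T_{p+1})$, and let $\Delta=\min\{\tau-T_p,T_{p+1}-\tau\}$. Since $|r|$ is nonincreasing,
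$$\Delta|r(\tau)|^2\le g(\tau-\Delta)-g(\tau)\le\Delta|r^{(p)}|^2+2\eta .$$
Taking $\sigma=\tau+\Delta$ in (4) gives $-\Delta\langle r(\tau)-r^{(p)},r^{(p)}\rangle\le2\eta$. Together these yield $\Delta|r(\tau)-r^{(p)}|^2\le6\eta$, which is (D).

For (B), the last iterate interpolates and has finite $R$. Let $\kappa^*$ be any interpolant with $R(\kappa^*)<\infty$. Then $g\ge-R(\kappa^*)$, so $\int_0^\infty|r|^2<\infty$. Hence $|r|=o(\tau^{-1/2})$ and $|\lambda|=O(\tau^{1/2})$. Since $X^\top\lambda$ is a subgradient of $R$ at $k(\theta)$,
$$R(k(\theta(\tau)))\le R(\kappa^*)-\langle\lambda,r\rangle=R(\kappa^*)+o(1).$$
So every cluster point of the predictor minimizes $R$ among interpolants.

The bound on $K$ makes $R$ strongly convex on $D\cap B$. By (F2) along segments from $k_0$, it is strongly convex on $B\cap\operatorname{dom}R$. The cluster point $k_\infty$ is therefore unique. Taking $\kappa^*$ to be the last iterate gives
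$$P(k_\infty)\le R(k_\infty)+C_0\le R(\kappa^*)+C_0\le P(\kappa^*)+2C_0 .$$
The first inequality uses $R(k(\theta(\tau)))\to R(k_\infty)$ and the lower semicontinuity of $P$. ∎

Corollary 6.4 follows from Theorem 6.3 and Lemma A.2, since all the $k^{(p)}$ lie in $B$. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.3 (Small Predictors Have Small Weights).** *Let $k$ be analytic with $k(0)=0$. There are $\gamma,C>0$ such that the following holds for all small $\varepsilon>0$. If $\theta_0$ is a mirror point with $|\theta_0|\le1$ and $|k_0|\le\varepsilon$, then $R(0)\le C$. Moreover, every $\kappa\in D$ with $|\kappa|\le\varepsilon$ has a representative of norm at most $|\theta_0|+3C\varepsilon^\gamma\le2$.*

*Proof.* Apply Lemma A.1 with $v=0$ and the ball of radius $4$, and require $3C\varepsilon^\gamma\le1$. Let $d(\kappa)$ be the distance from $k_0$ in the Riemannian metric $\nabla^2R$ on $D$. By (2), paths in $D$ have the same length as their lifts. So $\kappa$ has representatives at distance less than $d(\kappa)+\eta$ from $\theta_0$, for every $\eta>0$.

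Suppose that $|\kappa|\le\varepsilon$ and $d(\kappa)\le1$. Run the gradient flow of $\frac12|k|^2$ from $\theta_0$, and also from a representative of $\kappa$ of norm at most $3$. By Lemma A.1, both flows stay in the ball, have length at most $C\varepsilon^\gamma$, and have predictors tending to $0$. The first flow also gives $R(0)=\mathcal B(0,k_0)\le C$.

Both dual paths solve $\dot\nu=-\nabla\psi(\nu)$, so the distance between them does not increase. By (3), the segment joining them at time $\tau$ has a lift whose length tends to $0$. Therefore $d(\kappa)\le2C\varepsilon^\gamma<1$.

The set $\{\kappa\in D:|\kappa|\le\varepsilon\}$ is convex and contains $k_0$, and $d$ is continuous. So $d\le2C\varepsilon^\gamma$ on all of it. ∎

*Proof of the theorem.* Choose $B$ so small that Lemma A.3 covers $2B$. Then Theorem 6.3 applies to all small mirror points, with $\mathcal K$ the ball of radius $2$. Define
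$$\mathcal D=\mathcal V\setminus\{0\},\qquad t_a(\theta_0)=R(a).$$

**The distances diverge.** Choose $\Lambda>0$ with $\|J(\theta)\|\le\Lambda|\theta|$ on the unit ball. If $|\nu|\le\frac1{2\Lambda}\log(1/|\theta_0|)$, Grönwall's inequality gives $|\Theta(\nu)|\le|\theta_0|^{1/2}$. For such $\nu$ we have $|\nabla\psi(\nu)|\le\Lambda|\theta_0|$, and hence $\psi(\nu)\le1$. Thus
$$t_a\ge\frac{|a|}{2\Lambda}\log\frac1{|\theta_0|}-1 .$$

**The regularizer.** The linear program defining $\|\kappa\|_t$ has an optimal solution supported on linearly independent atoms. So there is $\rho_0\in(0,b]$, depending only on $\mathcal D$, such that this solution has $\sum c_a\le1$ whenever $|\kappa|\le\rho_0$. Assigning the remaining mass to $0$ gives $P(\kappa)\le\|\kappa\|_t+R(0)$. Also $\|\kappa\|_t\le P(\kappa)$, since $R(0)\ge0$. By Theorem 6.3 and Lemma A.3,
$$R(\kappa)-C\le\|\kappa\|_t\le R(\kappa)+C\qquad\text{for }|\kappa|\le\rho_0 .\tag{5}$$

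**Both trajectories stay where (5) holds.** For the algorithm, this follows from Proposition 4.3 when $y$ is small.

For the flow, note that $\theta_0$ is also a mirror point of the model $Xk$, whose dual potential is $\psi\circ X^\top$. The output satisfies $|Xk(\theta(\tau))|\le2|y|+|Xk_0|$. By Lemma A.3 for $Xk$, this output has a representative $\theta'$ whose norm tends to $0$ with $|y|+|\theta_0|$, uniformly in $\tau$.

Write $k(\theta(\tau))=\nabla\psi(X^\top\lambda)$ and $k(\theta')=\nabla\psi(X^\top\lambda')$. The outputs agree, so the right side of (3) vanishes for the segment from $X^\top\lambda$ to $X^\top\lambda'$. Hence $k(\theta(\tau))=k(\theta')$. This has norm at most $\rho_0$ once $\varepsilon$ is small enough.

Lemma A.2 now completes the proof. ∎

### A.5 Proof of Theorem 4.5

We use Euler's identity $J(\theta)\theta=Lk(\theta)$ throughout.

**Step 1: The dictionary is finite.** On the semialgebraic set $\{k\ne0,\ \operatorname{rank}J=1\}$, the range of $J$ is spanned by $k$. So the derivative of $k/|k|$ vanishes there. This set is a finite union of connected manifolds, and $k/|k|$ is constant on each.

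**Step 2: Growth of the weights.** Along a lift, $\frac{d}{d\tau}|\theta|^2=2L\langle k,\dot\nu\rangle$. Add the constant $|\theta_0|^2/(2L)$ to $\psi$, and adjust $R$ accordingly; Lemma A.2 is unaffected. Then
$$\psi(\nu)=|\theta|^2/(2L)>0$$
along every lift. Since $k_0\in W$, the function $\psi$ is invariant under $W^\perp$. So all representatives of a predictor have the same norm.

Dilations preserve mirror points and map orbits to orbits. Dilating until Lemma A.3 applies gives
$$|\theta|\le C\big(|\theta_0|+|k(\theta)|^{1/L}\big)\qquad\text{on }O(\theta_0),\tag{6}$$
with $C$ depending only on $k$. The same bound for the model $Xk$ shows that the training trajectory is bounded, uniformly over $|\theta_0|\le1$.

**Step 3: The dual domain is a polyhedron.** Suppose that a closed ball with center $z$ and radius $\rho$ lies in $U\cup\{\nu_*\}$ and contains $\nu_*\in\partial U$. Such points $\nu_*$ are dense in $\partial U$: take a nearest boundary point to any point of $U$, and halve the tangent ball. We claim that $a=(\nu_*-z)/\rho$ belongs to $\mathcal D$.

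For $\rho'<\rho$, maximize $\psi$ over the ball of radius $\rho'$ about $z$. By convexity there is a maximizer $\nu'=z+\rho'a'$ with $|a'|=1$. At $\partial U$ we have $|k|\to\infty$, and hence $\psi\to\infty$. So $a'\to a$ and $|\Theta(\nu')|\to\infty$ as $\rho'\uparrow\rho$.

Write $\theta=\Theta(\nu')$. The first- and second-order conditions for a maximum are
$$k(\theta)=|k(\theta)|\,a',\qquad |J(\theta)^\top w|^2\le|k(\theta)|\,|w|^2/\rho'\quad\text{for }w\perp a' .$$
For $\hat\theta=\theta/|\theta|$, the second condition gives $|J(\hat\theta)^\top w|^2\le C|\theta|^{2-L}|w|^2\to0$. By (6), $|k(\hat\theta)|$ is bounded below. At a cluster point of $\hat\theta$, the predictor is therefore a positive multiple of $a$, and the range of $J$ is $\mathbb Ra$. This proves the claim.

The supporting hyperplane of $U$ at $\nu_*$ must be tangent to the ball, so $\langle a,\nu_*\rangle=t_a$. By density, $\partial U$ misses the open polyhedron $\{\nu:\langle a,\nu\rangle<t_a\text{ for all }a\in\mathcal D\}$. That polyhedron is connected and contains $U$, so it equals $U$.

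**Step 4: The reachable predictors.** By linear programming duality, $\|\cdot\|_t$ is the support function of $U$. Its domain is the cone $\mathcal C$ generated by the atoms at finite distance. Since $\psi\ge0$, we have $R\le\|\cdot\|_t$, and so $\mathcal C\subset\operatorname{dom}R$.

Along a line in direction $w$, we have $\psi'=\langle\theta,V_w\rangle/L$ and $\psi''=|V_w|^2$. The Cauchy–Schwarz inequality gives $\psi\psi''\ge\frac L2(\psi')^2$. This says that $\psi^{1-L/2}$ is concave.

A positive concave function cannot decrease along a half-line. Hence $\langle\nabla\psi,w\rangle\le0$ for every recession direction $w$ of $U$. By Farkas' lemma, $D\subset\mathcal C$. Therefore $\operatorname{dom}R=\mathcal C$, which completes part 1.

**Step 5: The error term.** Let $G=\|\cdot\|_t-R\ge0$. By (F2), $G$ is continuous on $\mathcal C$. For $\kappa\in D$ with representative $\theta$, put
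$$S(\kappa)=\langle\nabla R(\kappa),\kappa\rangle-R(\kappa)=|\theta|^2/(2L).$$
The quotient $R(\beta\kappa)/\beta=\sup_{\nu\in U}\{\langle\kappa,\nu\rangle-\psi(\nu)/\beta\}$ tends to $\|\kappa\|_t$ as $\beta\to\infty$. Its derivative in $\beta$ is $S(\beta\kappa)/\beta^2$. By (6) and $L>2$,
$$G(\kappa)=\int_1^\infty\frac{S(\beta\kappa)}{\beta^2}\,d\beta\le C\big(|\theta_0|^2+|\kappa|^{2/L}\big).$$
The bound extends to $\mathcal C$ by continuity. By Step 2 and Proposition 4.3, the flow and the algorithm stay in a fixed cube, over which $K$ is bounded. Lemma A.2 gives part 2.

**Step 6: The iterated limit.** From now on, $R$, $G$, $S$ and $t$ refer to $\theta^*$. For the initialization $s\theta^*$, homogeneity gives $\Theta_s(\nu)=s\Theta(s^{L-2}\nu)$. Hence $t(s\theta^*)=s^{2-L}t$, and the rate in part 3 follows from (B). The regularizer is
$$R_s(\kappa)=s^{2-L}\|\kappa\|_t-G_s(\kappa),\qquad G_s(\kappa)=s^2G(\kappa/s^L).$$

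Let $K^+$ be the pseudoinverse of $K$. Since $J^\top K^+J$ is an orthogonal projection,
$$\langle\nabla S(\kappa),\kappa\rangle=\kappa^\top K^+\kappa=\frac{\theta^\top J^\top K^+J\theta}{L^2}\le\frac2L\,S(\kappa).$$
So $\beta^{-2/L}S(\beta\kappa)$ is nonincreasing in $\beta$. By Step 5, $G_s(\kappa)$ decreases as $s\downarrow0$, first on $D$ and then on $\mathcal C$ by continuity. Define
$$G_0(\kappa)=\lim_{s\downarrow0}G_s(\kappa).\tag{7}$$
On $D$, this is the limiting squared norm of the weights that represent $\kappa$, divided by $2(L-2)$.

Let $\mathcal F$ be the compact convex set of interpolants of minimal norm. By (6), the functions $R_s$ are strongly convex on bounded subsets of $\mathcal C$, uniformly for $s\le1$. Since $\|\cdot\|_t$ is constant on $\mathcal F$, the functions $G_s$ are uniformly strongly concave there. So is $G_0$, which therefore has at most one maximizer on $\mathcal F$.

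The predictors $k^s=k_\infty(s\theta^*)$ are bounded, and any cluster point $\bar k$ lies in $\mathcal F$. Let $\kappa\in\mathcal F$. We have $R_s(k^s)\le R_s(\kappa)$ and $\|k^s\|_t\ge\|\kappa\|_t$. So, for $s<s_1$,
$$G_{s_1}(k^s)\ge G_s(k^s)\ge G_s(\kappa)\ge G_0(\kappa).$$
Let $k^s\to\bar k$, and then let $s_1\to0$. We obtain $G_0(\bar k)\ge G_0(\kappa)$. Thus every cluster point is the unique maximizer of $G_0$ on $\mathcal F$, which proves part 3. ∎
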